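# `ReplayGD`: One backdoor trigger exhausts the privacy budget of DP-SGD in linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The `BadGD` framework of Wang and Cheng asks how much privacy budget one backdoor trigger can force out of a single noisy gradient update under the square loss. We determine the worst-case answer for a whole run of clipped, Poisson-subsampled noisy gradient descent (DP-SGD) in which only the final model is released. For every choice of hyperparameters, we construct a least-squares dataset and one trigger whose privacy curve is arbitrarily close to the composition bound, which charges for publishing every iterate. The same holds for every convex regression loss with a unique minimizer. For the absolute loss, a dataset of polynomial size suffices. Earlier tightness results under subsampling needed a non-convex loss, regularizer or model designed by the attacker. Our attacker chooses only the data.

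## 1 Introduction

One training example can leave a detectable mark on a model. Privacy audits use this fact: they plant a trigger, or *canary*, and test for its presence [15, 17]. Wang and Cheng [20] cast the choice of trigger as an optimization problem. Their final result (Lemma 11 of [20]) concerns one noisy update under the square loss. It states that a particular trigger with signal-to-noise ratio $\mu$ forces a budget of at least $0.69+\ln(\delta-\Phi(\mu/2))$. This certifies no privacy loss, because $\delta<\Phi(\mu/2)$ along the whole Gaussian privacy curve. Section 5.1 solves that one-step problem exactly.

The harder problem concerns a full run with hidden intermediate iterates. Composition bounds the budget from above. With subsampling, this bound was known to be reachable from the final model only through specially built non-convex objectives [4, 19]. For convex losses the evidence pointed the other way. Hiding the iterates amplifies privacy when the updates are nonexpansive [2, 13]. Linear losses can be far more private than composition predicts [10, 19]. The convex quadratic examples tested in [19] exceed the best linear-loss budget by at most 3%. This leaves the following question:

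> *In ordinary linear regression, can one trigger make the final model leak as much as the entire training history?*

We show that it can, if the auditor also chooses the clean dataset, as the definition of differential privacy allows.

- **Theorem 1** shows that the worst-case budget of the final model equals the composition budget. It covers every number of steps, sampling rate, noise level, clipping norm and learning rate. It applies to the square, absolute, Huber and quantile losses, among others.
- **Theorem 2** obtains the same conclusion for the absolute loss with bounded features and polynomially many examples.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the `ReplayGD` attack model, Section 5 applies it to regression, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Related Works

**Noisy gradient descent.** DP-SGD [1] is usually analyzed by composition. Better bounds for the last iterate are known for smooth convex losses with small steps [2, 7, 13, 21]. Bravo et al. [8] extend these methods beyond nonexpansive updates and find that they give no amplification for nondifferentiable convex losses. That is a limit of a proof technique, whereas Theorem 2 is a lower bound for the algorithm. Clipping turns a convex regression loss into a convex Huber-type loss [18], so our instances remain convex after clipping.

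**Privacy auditing.** Audits are tight when all iterates are visible [17]. Without subsampling they are tight, or nearly so, from the final model [5, 9, 19]. Recent work on input-space canaries includes [11, 16].

The closest results to ours are those of Annamalai [4] and Steinke et al. [19]. The first designs a non-convex loss that stores a likelihood ratio in the high digits of the parameter. The second stores the trajectory through an arbitrary regularizer or a specially built nonlinear model. Related non-convex constructions appear in [9, 14].

We take from [4, 19] the idea of using the model as memory, and from [4] the idea of spreading an update over many small gradients. Writing into fresh coordinates with nonsmooth convex losses is familiar from stability and generalization lower bounds [3, 6]. Our decoder uses the circular mean, a standard estimator in directional statistics. What is new is a memory built from the data of a prescribed convex loss.

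**Gaussian differential privacy.** Following [12], let $\mathcal T(A,B)(\alpha)$ be the least type II error of a level-$\alpha$ test of $A$ against $B$. A smaller function means a stronger attack. We also write
$$H_\varepsilon(A\|B)=\sup_E\{A(E)-e^\varepsilon B(E)\}.$$
For two Gaussians with common covariance at Mahalanobis distance $\mu>0$,
$$H_\varepsilon=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).\tag{1}$$

## 3 Problem Setup

### 3.1 Notations

A *regression loss* is $\ell(w;(x,y))=\varphi(\langle x,w\rangle-y)$, where $\varphi:\mathbb R\to\mathbb R$ is convex with a unique minimizer. We write $\varphi'$ for a fixed choice of subgradient and set $\operatorname{sign}(0)=0$. Datasets are finite multisets.

**Definition 1 (DP-SGD).** Fix $T\ge1$, $q\in(0,1]$ and $\sigma,C,\gamma>0$. Starting from $w_0=0$, let
$$w_t=w_{t-1}-\gamma\sum_{i\in S_t}\operatorname{clip}_C\nabla\ell(w_{t-1};(x_i,y_i))+\gamma\sigma C\xi_t .$$
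Here $S_t$ contains each example independently with probability $q$, the $\xi_t$ are independent $N(0,I_d)$ vectors, and $\operatorname{clip}_Cg=g/\max(1,\|g\|/C)$. Only $w_T$ is released.

A public batch-size divisor can be absorbed into $\gamma$, and a known starting point into the labels. Substitute $x=C\tilde x$, $w=\gamma C\tilde w$, $y=\gamma C^2\tilde y$ and $\tilde\varphi(s)=\varphi(\gamma C^2s)/(\gamma C^2)$, and then shift the labels. This reduces everything to **normalized units**, in which $\gamma=C=1$ and $\varphi$ is minimized at $0$. Section 4 and the appendices use these units.

### 3.2 Attack Objectives

**Definition 2 (Budget of a trigger).** Let $D_0$ be a clean dataset of size $n$, let $v$ be a trigger, and let $D_1=D_0\cup\{v\}$ be the bad dataset. Let $P_0,P_1$ be the corresponding laws of $w_T$. Set
$$\delta_{D_0,v}(\varepsilon)=\max\{H_\varepsilon(P_1\|P_0),H_\varepsilon(P_0\|P_1)\},\qquad \varepsilon_{D_0,v}(\delta)=\inf\{\varepsilon\ge0:\delta_{D_0,v}(\varepsilon)\le\delta\}.$$

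Define $\delta_*$ and $\varepsilon_*$ in the same way from the pair
$$P=N(0,\sigma^2)^{\otimes T},\qquad Q=\big((1-q)N(0,\sigma^2)+qN(1,\sigma^2)\big)^{\otimes T}.$$
The subsampling and composition theorems [12, 22] give, for every loss, dataset and trigger,
$$\mathcal T(P_0,P_1)\ge\mathcal T(P,Q),\qquad \delta_{D_0,v}\le\delta_*.\tag{2}$$
This holds even if all iterates are released. The attacker aims for equality.

## 4 The `ReplayGD` Attack Model

From now on $\lambda$ is a large integer and $\beta=e^{-\lambda^2/4}$.

### 4.1 Replay the Trigger's History via the Final Model

Let $e_0$ be the first basis vector. Let $B_t$ indicate that the trigger is sampled at step $t$, with $B_t=0$ on clean data. Put
$$z_t=B_t+\sigma\langle\xi_t,e_0\rangle .$$
Then $z\sim P$ on clean data and $z\sim Q$ on bad data.

Let $\zeta$ collect the clean batches and the components $\xi_t^\perp$ of the noise orthogonal to $e_0$. It is independent of $z$ and has the same law in both cases. The *driven process* is the function of $(z,\zeta)$ given by $\bar w_0=0$ and
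$$\bar w_t=\bar w_{t-1}-\sum_{i\in S_t\cap D_0}\operatorname{clip}_1\nabla\ell(\bar w_{t-1};(x_i,y_i))+z_te_0+\sigma\xi_t^\perp .$$

**Definition 3 (Replay pair).** We call $(D_0,v)$ a *$\lambda$-replay pair* if there are a measurable decoder $\mathrm{Dec}:\mathbb R^d\to\mathbb R^T$ and an event $\mathcal G$ in $(z,\zeta)$ with the following properties. The event has probability at least $1-\beta$ under both $z\sim P$ and $z\sim Q$, and on it:

1. the clipped gradient of $v$ equals $-e_0$ at $\bar w_0,\dots,\bar w_{T-1}$;
2. $\|\mathrm{Dec}(\bar w_T)-z\|_\infty\le1/\lambda$.

**Lemma 1 (Replay implies tightness).** A $\lambda$-replay pair satisfies, for all $\varepsilon\ge0$,
$$\delta_*\Big(\varepsilon+\frac{2T}{\lambda\sigma^2}\Big)-(1+e^\varepsilon)e^{-\lambda^2/4}\ \le\ \delta_{D_0,v}(\varepsilon)\ \le\ \delta_*(\varepsilon).\tag{3}$$
Along any sequence of such pairs with $\lambda\to\infty$, $\mathcal T(P_0,P_1)$ converges uniformly to $\mathcal T(P,Q)$.

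*Proof.* See Section A.1. ∎

### 4.2 Build a Memory via the Clean Dataset

The memory has three components.

**Lemma 2 (Switch).** Let $\|f\|\ge1$ and $c\in\mathbb R$. There is an example with feature parallel to $f$ whose clipped gradient equals $\operatorname{sign}(\langle f,w\rangle-c)f/\|f\|$ whenever $|\langle f,w\rangle-c|\ge e^{-\lambda^2}$.

*Proof.* Take $(x,y)=(\kappa f,\kappa c)$ with $\kappa\ge e^{\lambda^2}$ and $\kappa\min\{\varphi'(1),-\varphi'(-1)\}\ge1$. The residual then has absolute value at least $1$. Since $\varphi'$ is monotone, the gradient has the stated sign and norm at least $1$. ∎

We call this example a *switch* with direction $f$ and threshold $c$.

**Lemma 3 (Ruler).** Let $L$ be a positive integer, $h>0$, $|y|\le Lh$ and $|o_l|\le h/4$. Then $A=\sum_{l=-L}^L\operatorname{sign}(y+o_l-lh)$ satisfies $|hA/2-y|\le h$.

*Proof.* For $|s|<L+1$ we have $\sum_l\operatorname{sign}(s-l)=\lfloor s\rfloor+\lceil s\rceil$, which is within $1$ of $2s$. Apply this at $s=y/h\pm1/4$ and use monotonicity. ∎

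**Lemma 4 (Spring).** Fix $g\in\mathbb R^d$, a range $B>0$ and a tolerance $h>0$. There is a finite family of examples, with features parallel to $g$, that has the following property. For each fixed $w$ with $|\langle g,w\rangle|\le B$, with probability at least $1-2e^{-2\lambda^2}$, the clipped gradients of its sampled members sum to
$$(\langle g,w\rangle+\mathrm{err})\,g,\qquad|\mathrm{err}|\le h.$$
For the square loss, any family size $M\ge\max\{(\lambda B/(qh))^2,\ \|g\|B/q\}$ works.

*Proof.* See Section A.2. ∎

The obvious attack would measure the trigger's coordinate with a ruler made of switches. But switches have gradients of full norm and are sampled at random, so they would bury the trigger under their own noise. For the square loss there is no gentler nonlinearity, because an example's gradient is affine until it reaches the clipping norm. We get around this with three design principles.

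1. **Copy before measuring.** A spring, which is almost noiseless, copies the trigger's coordinate into many *register* coordinates. No clean switch touches the trigger's coordinate.
2. **Give each ruler mark its own coordinate.** Rulers measure the registers at every step, and each mark writes its answer into a private *cell*. The cells reveal the history of the registers. This lets the decoder subtract the feedback of the spring.
3. **Discard sampling noise modulo a lattice.** The switches move a register by a huge random amount, but always by an integer multiple of one number $\rho$. Modulo $\rho$, only the copied signal and Gaussian noise remain. Averaging over the registers then removes the Gaussian noise.

## 5 Identify the Worst-Case Privacy Loss in Supervised Learning

### 5.1 Construct the Optimal One-Step Trigger

We first settle the model of [20]. It consists of one unclipped full-batch step from $w$ on the average square loss, with $N(0,\sigma^2I_d)$ added to the gradient. Let $G$ be the clean gradient. The two possible outputs are Gaussians at Mahalanobis distance
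$$\mu(x,y)=\frac{\|2(\langle w,x\rangle-y)x-G\|}{(n+1)\sigma}.$$
The exact budget is therefore given by (1), and the best trigger maximizes $\mu$.

**Lemma 5.** Let $d\ge2$, and let $e,e'$ be orthonormal with $w\in\operatorname{span}(e)$ and $G\in\operatorname{span}(e,e')$. Over $\|x\|\le X$ and $|y|\le B$, the maximum of $\mu$ is attained at $y=-B$ and $x=X(e\cos\vartheta+e'\sin\vartheta)$ for some angle $\vartheta$.

*Proof.* The function $\mu$ is convex in $y$ and invariant under $(x,y)\mapsto(-x,-y)$, so we may take $y=-B$. With $p=\langle w,x\rangle+B$, the squared numerator is $4p^2\|x\|^2-4p\langle G,x\rangle+\|G\|^2$. Replace $x$ by $x_1e\pm(X^2-x_1^2)^{1/2}e'$, where $x_1=\langle x,e\rangle$. This preserves $p$ and does not decrease the first term. For one of the two signs it does not decrease the second. ∎

### 5.2 Construct a Replay Trigger for Every Regression Loss

The following is our main result.

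**Theorem 1.** Fix any regression loss and any $T,q,\sigma,C,\gamma$. For every integer $\lambda\ge\lambda_0(T,q,\sigma)$ there is a $\lambda$-replay pair $(D_0,v)$ in some dimension $d$, and it satisfies (3). Consequently, with the extrema taken over all dimensions,
$$\inf_{D_0,v}\mathcal T(P_0,P_1)=\mathcal T(P,Q),\qquad \sup_{D_0,v}\varepsilon_{D_0,v}(\delta)=\varepsilon_*(\delta)\quad\text{for all }\delta\in(0,1).$$
For the square loss one can take $n,d\le\lambda^{170T}$, with $n$ and $d$ independent of $\gamma$ and $C$.

*Proof.* See Section B.1. ∎

A single pair approximates the whole trade-off curve. The new case is $q<1$ and $T\ge2$. For the square loss, $n$ does not depend on $\gamma$, so the usual scaling $\gamma=\gamma_0/(qn)$ is allowed, with the same $\gamma$ on both datasets. The error $e^{-\lambda^2/4}$ is then eventually smaller than every power of $1/n$, so (3) is informative for $\delta\ll1/n$.

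### 5.3 Construct a Replay Trigger of Polynomial Size

**Theorem 2.** Let $\varphi(s)=|s|$ and $\varphi'=\operatorname{sign}$. For every integer $\lambda\ge100\max\{T,\sigma,1/q\}$ there is a $\lambda$-replay pair with $d=2T-1$ and $n\le\lambda^{151}$. All features have norm at most $C$, so every loss is convex and $C$-Lipschitz, and clipping never acts.

If $\gamma=\gamma_0/(qn)$, then (3) also holds when the iterates are projected onto any closed convex set containing the ball of radius $\gamma_0C\lambda^{-64}$ about the origin.

*Proof.* See Section B.2. ∎

Thus convexity, Lipschitz continuity and a bounded domain together permit no improvement on composition that is uniform in $n$.

### 5.4 Compare with Stable Training

Both constructions use expansive updates. A short consequence of [13] shows that this cannot be avoided in general.

**Lemma 6.** Suppose that for every $S\subseteq D_0$ the map $w\mapsto w-\gamma\sum_{i\in S}\operatorname{clip}_C\nabla\ell(w;(x_i,y_i))$ is 1-Lipschitz. Then every trigger satisfies $\mathrm{TV}(P_0,P_1)\le q\sqrt T/\sigma$.

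*Proof.* See Section B.3. ∎

The proof does not use the form of the loss. The hypothesis holds for linear losses, and for the square loss when $\gamma\|\sum_ix_ix_i^\top\|\le1$.

Now take $q=T^{-2/3}$ and $\sigma=T^{-1/12}$, and fix $\delta\in(0,1)$. By Lemma 6, all these stable problems have budget $0$ once $T$ is large. On the other hand, the test $\max_tz_t>1/2$ distinguishes $P$ from $Q$ with errors at most $Te^{-T^{1/6}/8}$ and $(1-q)^T+e^{-T^{1/6}/8}$. Hence $\varepsilon_*(\delta)\to\infty$. By Theorem 1, the linear-loss heuristic of [19] can underestimate the budget of least squares by an unbounded amount.

## 6 Conclusion

For DP-SGD on least squares, and on every other regression loss, the composition accountant is exactly the worst-case guarantee of the final model. A better guarantee must restrict the data or the dimension, since the form of the loss is not enough.

These are worst-case statements and not practical attacks. The exponents are large and unoptimized, and the construction in Theorem 1 uses very large features and a number of examples exponential in $T$. We do not know whether polynomial size is possible for the square loss.

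## Appendix A. Proof Details for Section 4

We use Hoeffding's inequality in the following form. A sum of $N$ independent variables, each confined to an interval of length $c$, deviates from its mean by more than $sc\sqrt N$ with probability at most $2e^{-2s^2}$.

### A.1 Proof of Lemma 1

The upper bound is (2). By condition 1 of Definition 3 and induction on $t$, the actual run equals the driven process on $\mathcal G$, for both datasets.

Let $\bar P,\bar Q$ be the two laws of $(z,\zeta)$. Then $d\bar Q/d\bar P=e^{\Lambda(z)}$, where
$$\Lambda(z)=\sum_{t=1}^T\ln\big(1-q+qe^{(2z_t-1)/(2\sigma^2)}\big).$$
Each summand has derivative in $(0,\sigma^{-2}]$. So $\hat\Lambda=\Lambda\circ\mathrm{Dec}$ satisfies $|\hat\Lambda(\bar w_T)-\Lambda(z)|\le\eta$ on $\mathcal G$, where $\eta=T/(\lambda\sigma^2)$.

Let $E=\{w:\hat\Lambda(w)>\varepsilon+\eta\}$ and $F=\mathcal G\cap\{\bar w_T\in E\}$. Then
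$$\mathcal G\cap\{\Lambda>\varepsilon+2\eta\}\subseteq F\subseteq\{\Lambda>\varepsilon\}.$$
Therefore
$$\begin{aligned}
P_1(E)-e^\varepsilon P_0(E)&\ge\mathbb E_{\bar P}\big[(e^\Lambda-e^\varepsilon)1_F\big]-e^\varepsilon\beta\\
&\ge\mathbb E_{\bar P}\big[(e^\Lambda-e^{\varepsilon+2\eta})_+1_{\mathcal G}\big]-e^\varepsilon\beta\\
&\ge H_{\varepsilon+2\eta}(Q\|P)-\bar Q(\mathcal G^c)-e^\varepsilon\beta .
\end{aligned}$$
Exchanging the two laws and replacing $\Lambda$ by $-\Lambda$ gives the other order. This proves (3).

For the last claim, let $f=\mathcal T(P,Q)$. This function is continuous on $[0,1]$ with $f(0)=1$, and $\Lambda$ has no atoms under $P$ or $Q$. For $\alpha>\beta$, choose $\tau$ with $P(\Lambda>\tau)=\alpha-\beta$. The test $\hat\Lambda>\tau+\eta$ has level at most $\alpha$ and type II error at most $Q(\Lambda\le\tau+2\eta)+\beta$. By the Neyman–Pearson lemma,
$$\mathcal T(P_0,P_1)(\alpha)\le f((\alpha-\beta)_+)+\sup_sQ(s<\Lambda\le s+2\eta)+\beta .$$
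This also holds trivially for $\alpha\le\beta$. The right side converges to $f(\alpha)$ uniformly as $\lambda\to\infty$, and (2) gives the matching lower bound. ∎

### A.2 Proof of Lemma 4

Write $s=\langle g,w\rangle$.

**Square loss.** Here $\varphi(r)=cr^2$ for some $c>0$. Take $M$ copies of $(g/\sqrt{2cqM},0)$. Each has gradient $sg/(qM)$, which is not clipped. By Hoeffding's inequality, $|\mathrm{err}|\le\lambda B/(q\sqrt M)\le h$ with the required probability.

**General loss.** For $\varsigma>0$ write $\{\varphi\le\varphi(0)+\varsigma\}=[a,b]$. Then $a<0<b$ and $\varphi(a)=\varphi(b)$. The endpoints are strictly monotone in $\varsigma$ and tend to $0$ with it. Hence $\varphi$ is differentiable at both endpoints for all but countably many $\varsigma$. Fix such a $\varsigma$ so small that $\Gamma=\varphi'(b)-\varphi'(a)$ satisfies
$$\lambda\sqrt{(b-a)\Gamma/q}\le h/2 .$$

Take the examples $(\iota g,-t_i)$ for $1\le i\le M$, where
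$$t_i=a+\frac{i(b-a)}M,\qquad\iota^2=\frac{b-a}{qM\Gamma}.$$
Their gradients are $\iota\varphi'(\iota s+t_i)g$. The function $\varphi'$ is monotone, is continuous at $a$ and $b$, and satisfies $\varphi'(a)<0<\varphi'(b)$. So for large $M$ we have $|\varphi'|\le\Gamma$ on $[a-\iota B,b+\iota B]$, and no gradient is clipped.

Comparing a monotone Riemann sum with its integral, the expected coefficient of $g$ is
$$q\iota\sum_i\varphi'(\iota s+t_i)=q\iota M\,\frac{\varphi(b+\iota s)-\varphi(a+\iota s)}{b-a}+O(\iota\Gamma)=s+o(1)$$
as $M\to\infty$, uniformly in $|s|\le B$. The last step uses that the numerator is $\Gamma\iota s+o(\iota)$ and that $\iota^2M$ is constant. Choose $M$ so that this bias is at most $h/2$. Hoeffding's inequality bounds the fluctuation by $\lambda\iota\Gamma\sqrt M\le h/2$. ∎

## Appendix B. Proof Details for Section 5

In B.1 and B.2, $w_t$ denotes the driven process.

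### B.1 Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $T,q,\sigma$, and $\lambda$ is large in terms of them.

**Construction.** Set
$$k=\lambda^{-2},\quad m=2\lambda^{10},\quad h=\lambda^{-10},\quad\theta=\lambda^{-13},\quad N=\lambda^{15},\quad L=\lambda^{74T},$$
$$R=Lh,\qquad W=(2L+1)N,\qquad\rho=(1+\theta^2)^{-1/2}.$$
The orthonormal basis consists of $e_0$, registers $e_j$, and cells $e_{j,\tau,l}$ and $e_{j,*}$, where $1\le j\le m$, $1\le\tau<T$ and $|l|\le L$. Put $\chi_j=(-1)^j$, so that $\sum_j\chi_j=0$. Write
$$u_t=\langle e_0,w_t\rangle,\qquad r_{j,t}=\langle e_j,w_t\rangle,\qquad p_t=k\sum_j\chi_jr_{j,t}.$$
Define centers by $c_0=0$ and
$$c_{t+1}=c_t+\rho qW\Big(2T+\sum_{\tau=1}^{T-1}\operatorname{sign}(\tau-t)\Big).$$
Then $3R<\rho qW\le c_{t+1}-c_t\le3TW$. The clean dataset has three parts.

- **(a)** A spring for $g=e_0+k\sum_j\chi_je_j$, with range $3\lambda^8R$ and tolerance $h$.
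- **(b)** For each $(j,\tau,l)$, a group of $N$ switches with direction $e_j+\theta e_{j,\tau,l}$ and threshold $c_\tau+lh$.
- **(c)** For each $j$, a group of $2TW$ switches with direction $e_j+\theta e_{j,*}$ and threshold $W^2$.

The trigger is a switch with direction $e_0$ and threshold $R+1$. Part (c) pushes the registers forward so that they meet ruler $\tau$ at time $\tau$.

**The good event.** Let $\xi_{t,j}=\langle\xi_t,e_j\rangle$. Let $\mathcal G$ be the event that the following hold for every $1\le t\le T$.

- **(G1)** $|z_t|\le1+\sigma\lambda$, and all coordinates of $\xi_t^\perp$ have absolute value at most $\lambda$.
- **(G2)** The number of sampled members of each group in (b) is within $\lambda\sqrt N$ of $qN$.
- **(G3)** For each $j$, the contribution of (b) and (c) to $r_{j,t}-r_{j,t-1}$ is within $\lambda\sqrt{3TW}$ of its conditional mean given $w_{t-1}$.
- **(G4)** If $w_{t-1}$ is in the spring's range, the spring's error satisfies $|\mathrm{err}_t|\le h$.
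- **(G5)** Every clean switch, with direction $f$ and threshold $c$, has $|\langle f,w_{t-1}\rangle-c|\ge e^{-\lambda^2}$.
- **(G6)** $\big|\frac1m\sum_je^{-2\pi i\sigma\chi_j\xi_{t,j}/\rho}-e^{-2\pi^2\sigma^2/\rho^2}\big|\le2\lambda/\sqrt m$.

These are $\lambda^{O(1)}$ conditions, and each fails with probability $O(e^{-\lambda^2/2})$ under either law of $z$. For (G1) this is the Gaussian tail bound. For (G2), (G3) and (G6) it is Hoeffding's inequality, and for (G4) it is Lemma 4. Condition (G5) holds deterministically at $w_0$. At later times $\langle f,w_{t-1}\rangle$ contains an independent $N(0,\sigma^2)$ summand, so it fails with probability at most $e^{-\lambda^2}/\sigma$.

Hence $\mathcal G$ has probability at least $1-\beta$. The rest of the argument is deterministic on $\mathcal G$.

**Step 1: cells do not disturb the rulers.** Only its own group and the Gaussian noise move a cell. Thus at all times
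$$\theta|\langle e_{j,\tau,l},w_t\rangle|\le\theta T(\theta N+\sigma\lambda)=O(\lambda^{-11})\le h/4,\qquad|\langle e_{j,*},w_t\rangle|=O(W).$$

**Step 2: registers stay on their rulers.** Let $\Delta_t=\max\{|u_t|,\max_j|r_{j,t}-c_t|\}$. We show by induction that
$$\Delta_t\le\lambda^{27t}\sqrt L\le R\qquad(0\le t\le T).\tag{4}$$
The second inequality holds because $64T\le74T-10$. The first holds at $t=0$. Assume it for some $t<T$.

Since $\sum_j\chi_j=0$, we have $|p_t|\le km\Delta_t=2\lambda^8\Delta_t$. So $\langle g,w_t\rangle=u_t+p_t$ lies in the spring's range. By (G5), each sampled clean switch changes its register by exactly $\pm\rho$. Hence, for some integers $I_{j,t}$,
$$u_{t+1}=z_{t+1}-p_t-\mathrm{err}_{t+1},\tag{5}$$
$$r_{j,t+1}-r_{j,t}=-k\chi_j(u_t+p_t+\mathrm{err}_{t+1})+\rho I_{j,t}+\sigma\xi_{t+1,j}.\tag{6}$$

At $w_t$, the switches in (c) have sign $-1$. Those in (b) with $\tau\ne t$ have sign $\operatorname{sign}(t-\tau)$, because the centers are more than $3R$ apart. Let $A_{j,t}$ be the sum over $l$ of the signs of the groups $(j,t,l)$ at $w_t$, with $A_{j,0}=0$. Step 1 and Lemma 3 give
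$$|hA_{j,t}/2-(r_{j,t}-c_t)|\le h.\tag{7}$$

By the definition of the centers, the conditional mean of $\rho I_{j,t}$ is $c_{t+1}-c_t-\rho qNA_{j,t}$. Using (G3), (6) and (7),
$$|r_{j,t+1}-c_{t+1}|\le\Delta_t+k(3\lambda^8\Delta_t+h)+N(2\Delta_t/h+2)+\lambda\sqrt{3TW}+\sigma\lambda .$$
Together with (5), this gives
$$\Delta_{t+1}=O\big(\lambda^{25}\Delta_t+\lambda^{15}\sqrt L\big)\le\lambda^{27(t+1)}\sqrt L .$$
This proves (4), and with it (5)–(7) for all $t<T$. In particular $u_t\le R$, so the trigger's clipped gradient is always $-e_0$.

**Step 3: decode the register history.** Fix a group $(j,\tau,l)$, and let $\pi_t\in\{\pm1\}$ be its sign at $w_t$. By (G1) and (G2),
$$-\frac{\langle e_{j,\tau,l},w_T\rangle}{\rho\theta qN}=\sum_{t=0}^{T-1}\pi_t+O\Big(\frac\lambda{\sqrt N}+\frac\lambda{\theta N}\Big)=\sum_{t=0}^{T-1}\pi_t+O(1/\lambda).$$
Rounding recovers the sum. Since $\pi_t=\operatorname{sign}(t-\tau)$ for $t\ne\tau$, this recovers $\pi_\tau$. Summing over $l$ gives $A_{j,\tau}$.

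Set $\hat r_{j,\tau}=c_\tau+hA_{j,\tau}/2$ for $1\le\tau<T$, and $\hat r_{j,0}=0$, $\hat r_{j,T}=r_{j,T}$. Set $\hat p_t=k\sum_j\chi_j\hat r_{j,t}$. These are functions of $w_T$, and by (7)
$$|\hat r_{j,t}-r_{j,t}|\le h,\qquad|\hat p_t-p_t|\le kmh=2\lambda^{-2}.$$

**Step 4: decode $z$.** By (5), $\hat z_T=u_T+\hat p_{T-1}$ is within $O(\lambda^{-2})$ of $z_T$. For $1\le t<T$ put
$$Y_j=\chi_j(\hat r_{j,t+1}-\hat r_{j,t})+k(\hat p_t-\hat p_{t-1}).$$
Substituting $u_t=z_t-p_{t-1}-\mathrm{err}_t$ into (6) gives
$$Y_j=-kz_t+\rho\chi_jI_{j,t}+\sigma\chi_j\xi_{t+1,j}+O(\lambda^{-4}).$$
The unknown integers disappear on exponentiating. By (G6),
$$\Psi_t:=\frac1m\sum_je^{-2\pi iY_j/\rho}=e^{-2\pi^2\sigma^2/\rho^2}\,e^{2\pi ikz_t/\rho}+O(\lambda^{-4}).$$
The main term has modulus at least $e^{-4\pi^2\sigma^2}$, and its phase is $O(1/\lambda)$ by (G1). Hence $\hat z_t=\rho\operatorname{Arg}(\Psi_t)/(2\pi k)$ satisfies
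$$|\hat z_t-z_t|=O(\lambda^{-2})\le1/\lambda .$$
So $(D_0,v)$ is a $\lambda$-replay pair.

**Consequences and size.** Lemma 1 gives (3) and the infimum of the trade-off functions. If $0\le\varepsilon<\varepsilon'<\varepsilon_*(\delta)$, then $\delta_*(\varepsilon')>\delta$, so (3) gives $\delta_{D_0,v}(\varepsilon)>\delta$ for large $\lambda$. With (2), this identifies the supremum of the budgets.

The dimension and the number of switches are $O(mW)=O(\lambda^{74T+25})$. For the square loss, Lemma 4 allows a spring of size $\lambda^{20}L^2=\lambda^{148T+20}$. Thus $n,d\le\lambda^{170T}$. ∎

### B.2 Proof of Theorem 2

Under the absolute loss, examples with tiny features act as almost noiseless switches, so they can measure the trigger's coordinate directly. To avoid exponential growth, we pair each ruler with a second one that nearly cancels its effect on later measurements.

**Construction.** Recall that $T,\sigma,1/q\le\lambda/100$. Set
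$$K=\lambda^4,\quad h=\lambda^{-2},\quad\theta=\lambda^{-7},\quad J=\lambda^{12},\quad L=\lambda^{28},\quad V=\lambda^{56},\quad U=\lambda^{57},\quad M=\lambda^{122}.$$
Use an orthonormal basis $e_0,a_t,b_t$ with $1\le t<T$. Define $\nu_1=e_0$ and
$$f_t=\nu_t+\theta a_t,\qquad g_t=\nu_t+\theta^{-1}b_t,\qquad\nu_{t+1}=\nu_t-2\theta\|\nu_t\|^2b_t .$$
By induction, $\|\nu_t\|^2\le1+16\theta^2(t-1)\le2$. It follows that $\|f_t-e_0\|\le4\theta\sqrt T$, and that $f_t$, $g_t$ and $f_t-g_t$ have norm at most $2/\theta$. For $\tau<t$ and $e\in\{f_t,g_t\}$,
$$\langle e,e_0\rangle=1,\qquad\langle e,f_\tau\rangle=\|\nu_\tau\|^2,\qquad\langle e,g_\tau\rangle=-\|\nu_\tau\|^2.\tag{8}$$

Define vectors $c_0=0$ and
$$c_{t+1}=c_t+Ve_0+J(2L+1)\sum_{\tau=1}^{T-1}\operatorname{sign}(\tau-t)(f_\tau+g_\tau).$$
The clean dataset consists of groups of $M$ identical examples:

- one group $\frac J{qM}\big(e,\ \langle e,c_\tau\rangle+lh\big)$ for each $1\le\tau<T$, $e\in\{f_\tau,g_\tau\}$ and $|l|\le L$;
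- one group $\frac V{qM}(e_0,U)$.

The trigger is $(e_0,U)$. All features have norm at most $1$, and $M\le n\le6TLM\le\lambda^{151}$.

**The good event.** Let $\mathcal G$ be the event that (G1) holds and that every sampled group size is within $\lambda\sqrt M$ of $qM$, at every step. Its failure probability is at most $\lambda^2e^{-\lambda^2/2}+\lambda^{30}e^{-2\lambda^2}\le\beta$.

Call the difference between an update and its version with all group sizes equal to $qM$ the *sampling error*. On $\mathcal G$, the norms of these errors sum to at most
$$T\cdot\frac\lambda{q\sqrt M}\,(V+12TJL/\theta)\le h .$$
Let $Z_t$ be $\sum_{s\le t}(z_se_0+\sigma\xi_s^\perp)$ plus the first $t$ sampling errors. Then
$$\|Z_t\|\le T\sqrt{2T}(1+\sigma\lambda)+h\le K,\qquad\Big|\langle e_0,Z_t\rangle-\sum_{s\le t}z_s\Big|\le h.\tag{9}$$

**Step 1: the trajectory.** Let $y_t=\langle f_t,w_t-c_t\rangle$ and $A_t=\sum_l\operatorname{sign}(y_t-lh)$. Define $y'_t$ and $A'_t$ in the same way from $g_t$. We claim that
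$$w_t=c_t+Z_t-J\sum_{1\le\tau<t}(A_\tau f_\tau+A'_\tau g_\tau)\qquad(0\le t\le T).\tag{10}$$
This holds at $t=0$. Assume it at time $t$. Since $|A_\tau|,|A'_\tau|\le2L+1$, both $\|w_t-tVe_0\|$ and every $\|c_\tau-\tau Ve_0\|$ are at most $13T^2JL/\theta$. Hence $\|w_t\|<U$, and for $e\in\{f_\tau,g_\tau\}$,
$$|\langle e,w_t-c_\tau\rangle-(t-\tau)V|\le52T^2JL/\theta^2\le V/100 .$$
As $Lh\le V/2$, every group with $\tau\ne t$ has sign $\operatorname{sign}(t-\tau)$. The last group and the trigger have sign $-1$. This gives (10) at time $t+1$, and also condition 1 of Definition 3.

**Step 2: measurements stay in range.** By (8) and (10),
$$y_t=\langle f_t,Z_t\rangle-\Omega_t,\qquad y'_t=\langle g_t,Z_t\rangle-\Omega_t,\qquad\Omega_t=J\sum_{\tau<t}\|\nu_\tau\|^2(A_\tau-A'_\tau).$$
In particular $|y_t-y'_t|\le2K/\theta$. Suppose that $|y_\tau|,|y'_\tau|\le Lh$ for all $\tau<t$. Lemma 3 gives $|A_\tau-A'_\tau|\le4K/(\theta h)+4\le5\lambda^{13}$. Therefore
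$$|y_t|,|y'_t|\le2\lambda^{11}+10T\lambda^{25}\le\lambda^{26}=Lh .$$
By induction this holds for all $1\le t<T$.

**Step 3: decode.** By (10), the $a_\tau$-coordinate of $w_T-c_T$ is within $K$ of $-J\theta A_\tau$. Since $J\theta>2K$, rounding recovers every $A_\tau$.

Remove the terms $JA_\tau f_\tau$ from (10) and proceed through $\tau=T-1,\dots,1$. Once the terms with later $g$'s are also removed, the $b_\tau$-coordinate is within $K$ of $-JA'_\tau/\theta$, which determines $A'_\tau$. The decoder therefore knows every $\Omega_t$, and it knows $Z_T$ exactly.

For $1\le t<T$, Lemma 3 and (9) give
$$\Big|\frac{hA_t}2+\Omega_t-\sum_{s\le t}z_s\Big|\le h+4\theta\sqrt T\,K+h\le3h .$$
For $t=T$, use $\langle e_0,Z_T\rangle$ instead. Consecutive differences recover each $z_t$ within $6h\le1/\lambda$.

**Projection.** In the original units, the iterates on $\mathcal G$ have norm at most $\gamma CU$. For $\gamma=\gamma_0/(qn)$ this is at most $\gamma_0C\lambda^{-64}$, so the projection never acts on $\mathcal G$. The proof of Lemma 1 uses agreement with the driven process only on $\mathcal G$, and (2) remains valid with projection. Hence (3) holds for the projected algorithm. ∎

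### B.3 Proof of Lemma 6

We use the following case of Theorem 22 in [13]. Start two chains at points at distance at most $1$. Apply $N(0,\sigma^2I)$ noise $k$ times, with the same 1-Lipschitz maps in between. Then the final laws have Kullback–Leibler divergence at most $1/(2k\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/(2\sigma\sqrt k)$.

Let $P^{(j)}$ be the law of $w_T$ when the trigger may be sampled only in steps $1,\dots,j$. Then $P^{(0)}=P_0$ and $P^{(T)}=P_1$. To compare $P^{(j-1)}$ with $P^{(j)}$, condition on $w_{j-1}$, on $B_j$ and on all clean batches. If $B_j=0$, the conditional laws agree. If $B_j=1$, the cited bound applies with $k=T-j+1$. Summing over $j$,
$$\mathrm{TV}(P_0,P_1)\le\sum_{k=1}^T\frac q{2\sigma\sqrt k}\le\frac{q\sqrt T}\sigma .\qquad∎$$
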